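\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\T}{{T_{\rm o}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of the Logarithmic Bounds on the Optimal Stopping Time for Bernoulli Interval Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bernoulli parameter with a known prior is to be covered by an interval of fixed width $2h<1$, and each observation costs $c$. Yaacoub, Moustakides and Mei proved that, for a symmetric Beta prior, small $c$ and a sufficiently long horizon, the optimum stopping time lies between two constant multiples of $|\log c|$ on every sample path. We give a short proof that uses no special functions and no concentration inequality. It rests on two one-line estimates of the likelihood and applies unchanged to every prior with full support on $[0,1]$. For these priors the method also shows that the best constants, as $c\to0$, are $1/|\log(1-2h)|$ and $2/|\log(1-4h^2)|$.
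\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{stimating} a binomial proportion $\theta$ to within a prescribed margin $h$ takes far fewer samples when $\theta$ is close to $0$ or $1$ than when it is close to $\frac12$. It is therefore natural to let the data determine the sample size. Sequential fixed-width intervals were studied asymptotically by Chow and Robbins \cite{cr65}, and Frey \cite{f10} designed rules for a proportion with guaranteed coverage. For Bayes rules, conditions under which the sample size is bounded are classical; see Ray \cite{ray65} and, for point estimation of a proportion, Cabilio \cite{c77}.

Yaacoub, Moustakides and Mei \cite{ymm} derived the scheme that minimizes the sampling cost plus the probability of missing $\theta$, both averaged over a prior. Their main result \cite[Theorem~2]{ymm} states that, under a symmetric Beta prior and with a sufficiently long horizon, the optimum sample size is bounded \textit{both above and below} by multiples of $|\log c|$ when the cost per sample $c$ is small. Their upper bound relies on the sub-Gaussianity theorem of Marchal and Arbel \cite{ma17} for the Beta distribution. Their lower bound requires a chain of estimates for the incomplete Beta function.

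The purpose of this article is to prove that theorem without either ingredient. We use only that the likelihood is a monomial of degree $t$ in $\theta$ and $1-\theta$. The prior enters through a single number, the least mass it gives to an interval of a fixed small length, so the proof covers every prior with full support. Two ideas are borrowed. The passage from bounds on the posterior risk to bounds on the stopping time is that of \cite{ymm}. Describing the prior by its least mass on short intervals, and estimating the numerator and denominator of Bayes' formula separately, follows Diaconis and Freedman \cite{df90}. Our contribution is the two-sided estimate in Lemma~\ref{lem:main} with its elementary proof, together with its consequences.

Section~II recalls the optimization problem. Section~III opens with the complete proof of the theorem, and continues with supplementary results on the best constants and on the role of the prior. Section~IV compares our argument with earlier work, and Section~V concludes.

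\section{Framework}

Let $\theta$ have prior distribution $\pi$ on $[0,1]$ and, given $\theta$, let $X_1,X_2,\ldots$ be i.i.d.\ Bernoulli($\theta$). Write $\F_t=\sigma\{X_1,\ldots,X_t\}$ and $S_t=X_1+\cdots+X_t$. Fix $h\in(0,\frac12)$ and an integer horizon $N$. A scheme consists of a stopping time $T\le N$ and an $\F_T$-measurable mid-point $\hat\theta_T$.

\subsection{The Unconstrained Problem}

For $c>0$, the problem of \cite{ymm} is to minimize
\begin{equation}
c\,\Exp[T]+\Pro(|\hat\theta_T-\theta|>h).
\label{eq:cost}
\end{equation}
If sampling ends at time $t$, the smallest conditional probability of missing $\theta$ is
\begin{equation}
\C_t=\min_I\Pro(\theta\notin I\,|\,\F_t),
\end{equation}
where, here and below, $I$ denotes a closed interval of length $2h$. Backward induction \cite{shiryaev} gives the residual costs
\begin{equation}
\V_N=\C_N,\qquad \V_t=\min\{\C_t,\;c+\Exp[\V_{t+1}|\F_t]\},\quad 0\le t<N,
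\label{eq:rec}
\end{equation}
and the optimum stopping time is
\begin{equation}
\T=\min\{t:\V_t=\C_t\}.
\label{eq:stop}
\end{equation}
We need nothing about $\T$ beyond its definition in \eqref{eq:rec} and \eqref{eq:stop}.

\subsection{The Constrained Problem}

Criterion \eqref{eq:cost} arises in \cite[Theorem~1]{ymm} from minimizing $\Exp[T]$ subject to a miss probability of at most $\alpha$. The link is not used later, but we include the standard convexity argument for completeness. If $\alpha\ge\C_0$, no sample is needed. Suppose that $\C_0>\alpha>\Exp[\C_k]$ for some $k\le N$. There are finitely many points $(\Exp[T],\Exp[\C_T])$ with $T\le N$. The lower boundary of their convex hull starts at $(0,\C_0)$ and later falls below height $\alpha$, so it first reaches that height on an edge of some slope $-c_*<0$. Both ends of this edge minimize \eqref{eq:cost} with $c=c_*$. An initial randomization between them attains miss probability $\alpha$ with the least possible $\Exp[T]$.

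\section{Properties of the Optimum Solution}

We say that $\pi$ has \textit{full support} if every nonempty open subinterval of $[0,1]$ has positive mass. Every Beta prior has full support. For such a prior and $0<\eps<1$,
\begin{equation}
m(\eps)=\inf\{\pi(J): J\subset[0,1]\text{ is an interval of length }\eps\}>0,
\end{equation}
because each $J$ contains one of the finitely many intervals $(\frac jk,\frac{j+1}k)$ with $k=\lceil2/\eps\rceil$. The following lemma places $\C_t$ between two geometric sequences.

\begin{lemma}\label{lem:main}
Let $\pi$ have full support, let $0<\eps<\frac12-h$, and put
$$
m=m(\eps),\qquad r=1-2h-2\eps,\qquad \rho=\frac{\sqrt{1-4h^2}}{1-\eps}.
$$
Then, for every $t\ge0$ and all values of the observations,
\begin{equation}
m\,r^t\le\C_t\le\rho^t/m.
\label{eq:two}
\end{equation}
\end{lemma}

\begin{proof}
Write $s=S_t$ and let $x$ maximize $\theta^s(1-\theta)^{t-s}$ on $[0,1]$, with the convention $0^0=1$. For $y,z\ge0$ and $\theta\in[0,1]$ define
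$$
H(y,z)=\frac{y^sz^{t-s}}{x^s(1-x)^{t-s}},\qquad L(\theta)=H(\theta,1-\theta).
$$
Then $L\le L(x)=1$, and Bayes' formula reads
\begin{equation}
\Pro(\theta\notin I\,|\,\F_t)=\frac{\int_{[0,1]\setminus I}L\,d\pi}{\int_{[0,1]}L\,d\pi}.
\label{eq:bayes}
\end{equation}
Since $H$ is homogeneous of degree $t$ and $L\le1$, we have $H(y,z)\le(y+z)^t$. Regrouping the factors therefore gives, for $u,v\in[0,1]$,
\begin{equation}
L(u)L(v)=H(u,1-v)\,H(v,1-u)\le\big(1-(u-v)^2\big)^t.
\label{eq:narrow}
\end{equation}
For $0<d<1$, let $J_d=[(1-d)x,\,(1-d)x+d]$, a subinterval of $[0,1]$ of length $d$. Its points satisfy $\theta\ge(1-d)x$ and $1-\theta\ge(1-d)(1-x)$, so
\begin{equation}
L(\theta)\ge(1-d)^t\quad\text{for }\theta\in J_d.
\label{eq:wide}
\end{equation}

\textit{Upper bound.} By \eqref{eq:narrow}, any two points at which $L>(1-4h^2)^{t/2}$ are less than $2h$ apart, so a single $I$ contains all such points. For this $I$ the numerator in \eqref{eq:bayes} is at most $(1-4h^2)^{t/2}$. The denominator is at least $m(1-\eps)^t$, by \eqref{eq:wide} with $d=\eps$.

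\textit{Lower bound.} Every $I$ misses a subinterval of $J_{2h+2\eps}$ of length $\eps$. By \eqref{eq:wide} the numerator in \eqref{eq:bayes} is at least $m\,r^t$, while the denominator is at most $1$.
\end{proof}

We can now prove the main result. For $\pi=\text{Beta}(a,a)$ with any $a>0$, it is Theorem~2 of \cite{ymm}.

\begin{theorem}\label{th:main}
Let $\pi$ have full support. There are constants $0<C_0<C_1$ and $c_0\in(0,1)$, depending only on $\pi$ and $h$, with the following properties.

\noindent i)~For every $c>0$ and every horizon $N$ we have $\T\le C_1|\log c|$. Moreover, $\T$ is the same for all $N\ge C_1|\log c|$.

\noindent ii)~For $c\le c_0$ and $N\ge C_1|\log c|$ we have $\T\ge C_0|\log c|$.
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, $\C_t\le c$ implies $\V_t=\C_t$. In particular $\T=0$ if $c\ge\C_0$, so we assume $c<\C_0$. Full support gives $0<\C_0<1$.

Fix $\eps$ in Lemma~\ref{lem:main} so small that $\rho<1$, and set
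\begin{equation}
n=\left\lceil\frac{|\log c|+|\log m|}{|\log\rho|}\right\rceil.
\label{eq:n}
\end{equation}
Since $|\log c|>|\log\C_0|>0$, we have $n\le C_1|\log c|$ for a suitable $C_1$. The lemma gives $\C_n\le c$, hence $\T\le n$. For $N\ge n$ the recursion passes through $\V_n=\C_n$, so $\T$ does not depend on $N$. This proves i).

Let $N\ge n$. From $\V_n\le c$ and $\V_t\le c+\Exp[\V_{t+1}|\F_t]$ we obtain $\V_t\le c(n+1-t)$ for all $t\le n$. At the time of stopping, therefore,
\begin{equation}
m\,r^{\T}\le\C_{\T}=\V_{\T}\le c(n+1).
\label{eq:atstop}
\end{equation}
Taking logarithms,
\begin{equation}
\T\ge\frac{|\log c|-\log(n+1)-|\log m|}{|\log r|}.
\label{eq:low}
\end{equation}
As $\log(n+1)=o(|\log c|)$ when $c\to0$, claim ii) holds with any positive $C_0<\min\{C_1,1/|\log r|\}$ and a sufficiently small $c_0<\C_0$.
\end{proof}

\begin{remark}
Part ii) requires a small cost and a long horizon. The same two conditions are in force in \cite{ymm}, where they appear in the conjecture to which Theorem~2 refers. Neither can be dropped, because $\T\le N$ always and $\T=0$ when $c\ge\C_0$.
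\end{remark}

The proof of the theorem is now complete, and the rest of this section is supplementary.

\subsection{Best Constants}

Under a prior with full support, every finite string of observations has positive probability. For $N\ge C_1|\log c|$, let $t_{\rm lo}(c)$ and $t_{\rm up}(c)$ be the smallest and the largest value taken by $\T$. The next theorem shows that, as $\eps\to0$, the argument above loses nothing to first order.

\begin{theorem}\label{th:sharp}
For every prior with full support,
$$
\lim_{c\to0}\frac{t_{\rm lo}(c)}{|\log c|}=\frac1{|\log(1-2h)|},\qquad
\lim_{c\to0}\frac{t_{\rm up}(c)}{|\log c|}=\frac2{|\log(1-4h^2)|}.
$$
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Beta Priors}

To run the recursion \eqref{eq:rec} one wants an explicit horizon. For Beta priors, $\eps$ and $m$ can be removed from \eqref{eq:n}.

\begin{lemma}\label{lem:beta}
If $\pi=\text{\rm Beta}(p,q)$ with $p,q>0$, then $\C_t\le(1-4h^2)^{(t+p+q)/2}$. Consequently, for $0<c<1$,
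\begin{equation}
\T\le\left\lceil\max\left\{0,\;\frac{2|\log c|}{|\log(1-4h^2)|}-p-q\right\}\right\rceil.
\label{eq:betaN}
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Priors Without Full Support}

It is conjectured in \cite{ymm} that, for \textit{any} prior and long horizons, $\T$ has an upper bound independent of $N$ and is positive when $c$ is small. Both claims need a hypothesis on the prior. To see this, consider taking $k$ further samples and centering the interval at their mean. Chebyshev's inequality gives, for any prior,
\begin{equation}
\V_t\le ck+\Exp[\C_{t+k}|\F_t]\le ck+\frac1{4h^2k},\qquad t\le N-k.
\label{eq:cheb}
\end{equation}
With $k=\lceil c^{-1/2}\rceil$ the right-hand side tends to $0$ with $c$. Hence the second claim holds whenever $\C_0>0$. It fails when $\C_0=0$, since then $\T=0$.

For the first claim, take $h<0.1$ and the prior with mass $\frac12$ at each of $0.4$ and $0.6$, a case left open in \cite[Remark~3]{ymm}. No $I$ contains both points, so $\C_t$ is the smaller of the two posterior masses. Along the path $0,1,0,1,\ldots$ it alternates between $0.5$ and $0.4$. For small fixed $c$, \eqref{eq:cheb} then forces $\T>N-k$ on this path, whose first $N$ terms have positive probability. Thus no bound independent of $N$ exists. This is the familiar unboundedness of the sequential probability ratio test \cite{ww48}.

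\section{Comparisons}

The only earlier proof of the two-sided bound that we know of is the one in \cite{ymm}. It shares with ours the short step from \eqref{eq:two} to Theorem~\ref{th:main}. The difference lies in how $\C_t$ is estimated, and is summarized in Table~\ref{tab:1}.

For the upper estimate, \cite{ymm} quotes the bound of \cite{ma17} on the moment generating function of a Beta variable and optimizes a Chernoff bound. For the lower estimate, it expresses the miss probability through incomplete Beta functions and shifts their parameters by a recurrence, distinguishing integer from non-integer $a$. It then locates the minimizing mid-point by differentiation, applies a second recurrence and bounds a ratio of Gamma functions. Inequalities \eqref{eq:narrow} and \eqref{eq:wide} replace all of these steps.

\begin{table}[h]
\caption{The two proofs of the logarithmic bounds.}
\label{tab:1}
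\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Proof in \cite{ymm} & Present proof\\
\hline\hline
Priors & $\text{Beta}(a,a)$ & any with full support\\
\hline
Upper estimate of $\C_t$ & sub-Gaussianity \cite{ma17} & \eqref{eq:narrow} and \eqref{eq:wide}\\
\hline
Lower estimate of $\C_t$ & incomplete Beta functions & \eqref{eq:wide}\\
\hline
Leading coefficient for $t_{\rm lo}$ & $1/|\log(\frac12-h)|$ & $1/|\log(1-2h)|$ (exact)\\
\hline
Leading coefficient for $t_{\rm up}$ & $1/(2h^2)$ & $2/|\log(1-4h^2)|$ (exact)\\
\hline
\end{tabular}
\end{table}

One could also shorten the original proof by quoting other results. The entropy bounds of \cite{df90} imply an exponential upper estimate of $\C_t$ for priors with full support, and refined tail bounds for the Beta distribution are available in \cite{hd23,zz18}. These routes move the work into the cited theorem, whereas Lemma~\ref{lem:main} is proved from Bayes' formula alone. Inequality \eqref{eq:narrow} is itself a form of the classical bound on the Bhattacharyya coefficient in terms of total variation \cite{k67}, which for two Bernoulli laws reads $\sqrt{uv}+\sqrt{(1-u)(1-v)}\le\sqrt{1-(u-v)^2}$. Its advantage here is that it produces a good interval without requiring us to find the mid-point.

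For $h=0.05$, the leading coefficient of the lower bound improves from about $1.25$ to $9.49$, and that of the upper bound from $200$ to about $199$. The explicit horizon obtained in \cite{ymm} is
$$
\left\lceil\max\left\{0,\;\frac{|\log c|+\log2}{2h^2}-2a-1\right\}\right\rceil.
$$
For $p=q=a$, the bound \eqref{eq:betaN} never exceeds it, because $|\log(1-4h^2)|\ge4h^2$ and $\log2>2h^2$. For the lower bound \eqref{eq:low} we claim an improvement only as $c\to0$, with $\eps$ small. Lower-order terms remain substantial at practical costs. For $a=1$, $h=0.05$ and $c=10^{-4}$, formula \eqref{eq:betaN} gives $1831$ in place of $1978$, while the value computed numerically in \cite{ymm} is $t_{\rm up}=561$.

\section{Conclusions}

The logarithmic bounds of Yaacoub, Moustakides and Mei follow from two elementary properties of the Bernoulli likelihood: it cannot be large at two distant points, and it stays large on an interval containing its maximizer. For every prior with full support, these properties give both bounds for small sampling costs and long horizons, and they lead to the exact first-order constants. A two-point prior shows that the upper bound does not extend to all priors.

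\appendix

\noindent\textit{Proof of Theorem~\ref{th:sharp}:}
The proof of Theorem~\ref{th:main} is valid for every sufficiently small $\eps$, and by part i) we may enlarge the horizon so that $N\ge n$. In $\T\le n$ and in \eqref{eq:low}, let first $c\to0$ and then $\eps\to0$. This yields
$$
\liminf_{c\to0}\frac{t_{\rm lo}(c)}{|\log c|}\ge\frac1{|\log(1-2h)|},\qquad
\limsup_{c\to0}\frac{t_{\rm up}(c)}{|\log c|}\le\frac2{|\log(1-4h^2)|}.
$$
We match each inequality with one sample path.

On the path $0,0,0,\ldots$ we have $L(\theta)=(1-\theta)^t$. Taking $I=[0,2h]$ in \eqref{eq:bayes} and bounding the denominator as before gives
$$
\C_t\le\frac1m\left(\frac{1-2h}{1-\eps}\right)^t,
$$
where the ratio in parentheses is less than $\rho<1$. Sampling has ended by the time this bound is at most $c$. Hence, as $c\to0$ with $\eps$ fixed,
$$
t_{\rm lo}(c)\le\frac{|\log c|}{\big|\log\frac{1-2h}{1-\eps}\big|}+O(1).
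$$

On the path $0,1,0,1,\ldots$ the unnormalized likelihood is at most $4^{-\lfloor t/2\rfloor}$, so
$$
L(\theta)\ge(1-\theta)\big(4\theta(1-\theta)\big)^{\lfloor t/2\rfloor}.
$$
For $|\theta-\frac12|\le h+\eps$ the right-hand side is at least $\frac r2\big(1-4(h+\eps)^2\big)^{t/2}$. Every $I$ misses a subinterval of this range of length $\eps$, and the denominator in \eqref{eq:bayes} is at most $1$. Therefore
$$
\C_t\ge\frac{mr}2\big(1-4(h+\eps)^2\big)^{t/2}.
$$
Combining this with $\C_{\T}\le c(n+1)$ from \eqref{eq:atstop}, we obtain
$$
t_{\rm up}(c)\ge\frac{2|\log c|}{|\log(1-4(h+\eps)^2)|}-O(\log|\log c|).
$$
Dividing both estimates by $|\log c|$ and letting $c\to0$, then $\eps\to0$, completes the proof.\qed

\vskip0.2cm
\noindent\textit{Proof of Lemma~\ref{lem:beta}:}
Let $G(\theta)$ be $\theta^{p+S_t}(1-\theta)^{q+t-S_t}$ divided by its maximum on $[0,1]$, and put $\lambda=(1-4h^2)^{(t+p+q)/2}<1$. The derivation of \eqref{eq:narrow} does not require integer exponents, so it applies to $G$ with $t+p+q$ in place of $t$. Thus some $I$ contains $\{G>\lambda\}$, and it suffices to show that $\Pro(G(\theta)\le\lambda\,|\,\F_t)\le\lambda$.

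This is an instance of a known property of log-concave densities on the line \cite{lv07}; up to a factor $2$ it also follows from an inequality of D\"umbgen, see \cite[eq.~(2)]{hd23}. We include the argument. Let $y=\log\frac\theta{1-\theta}$. Since $d\theta=\theta(1-\theta)\,dy$, the posterior density of $y$ is proportional to
$$
g(y)=G(\theta(y))=\text{const}\cdot\frac{e^{(p+S_t)y}}{(1+e^y)^{t+p+q}},
$$
which is strictly log-concave and tends to $0$ at $\pm\infty$. Choose $y_-<y_0<y_+$ with $g(y_0)=1$ and $g(y_\pm)=\lambda$. Concavity of $\log g$ gives, for $z\ge0$,
$$
g(y_++z)\le\lambda\,g(y_0+z),\qquad g(y_--z)\le\lambda\,g(y_0-z).
$$
Integrating over $z\ge0$ and adding, we get $\int_{\{g\le\lambda\}}g\le\lambda\int_{\mathbb R}g$, as required. Finally, \eqref{eq:betaN} holds because $\C_t\le c$ forces $\T\le t$.\qed

\end{document}
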